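# The Largest Tractable Subspaces of Alignments in Statistical Machine Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

Viterbi alignment and decoding are **NP**-Hard for the higher IBM models. One remedy, put forward by Udupa and Maji, is to search a large subspace of the alignments exactly. We ask how large such a subspace can be, assuming nothing about its structure or about the search algorithm. For sentences of $m$ words each, the answer for Model 3 Viterbi alignment is $(1+\sqrt2+o(1))^m\,m!$, which is about a $0.888^m$ fraction of all alignments. For one-to-one alignments in Model 4 it is $m^{(1/2+o(1))m}$. For decoding with a bigram language model it is $2^{\Theta(m\log\log m)}$. Simple subspaces attain these sizes. The first two bounds are optimal unless $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$, and the third is optimal unless 3-SAT has subexponential circuits.

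## 1 Introduction

The IBM models (Brown et al., 1993) relate a French sentence $\mathbf f=f_1\dots f_m$ to an English sentence $\mathbf e=e_1\dots e_l$ through a hidden *alignment* $\mathbf a:[m]\to\{0,\dots,l\}$. Here $[m]=\{1,\dots,m\}$, and position $0$ holds the null word. We write $S_i=\mathbf a^{-1}(i)$ for the set of French positions aligned to $e_i$, and $\phi_i=|S_i|$ for its *fertility*. Model 3 combines a fertility table $\mathtt n$, a lexicon table $\mathtt t$ and a distortion table $\mathtt d$:

$$P(\mathbf f,\mathbf a|\mathbf e)=\mathtt n_0(\phi_0)\prod_{i=1}^l \mathtt n(\phi_i|e_i)\,\phi_i!\ \prod_{j=1}^m\mathtt t(f_j|e_{a_j})\prod_{j:a_j\ne0}\mathtt d(j|a_j,m,l).$$

Two search tasks arise.

- **Viterbi Alignment.** Maximize $P(\mathbf f,\mathbf a|\mathbf e)$ over $\mathbf a$.
- **Relaxed Decoding.** Maximize $P(\mathbf f,\mathbf a|\mathbf e)P(\mathbf e)$ over $\mathbf e$ and $\mathbf a$, where $P(\mathbf e)$ is a language model.

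Following the work of (Knight, 1999) on decoding, (Udupa and Maji, 2006) proved both tasks **NP**-Hard for Models 3–5. They suggested replacing the $(l+1)^m$ alignments by a large subspace on which the optimum can be found in polynomial time. Exponentially large subspaces of this kind are constructed in (Udupa and Maji, 2005), and reordering constraints serve the same purpose (Zens and Ney, 2003). Restrictions on fertility and on the range of alignment links are analyzed in (Fleming et al., 2015).

These works examine particular subspaces. They leave open whether a cleverer subspace could be much larger, and we know of no earlier study of this question for alignments. For $l=m$, our answers are as follows.

1. **Model 3 Viterbi Alignment** is tractable on a subspace of size $(1+\sqrt2-o(1))^m m!$. It is hard on *every* subspace of size at least $(1+\sqrt2+\epsilon)^m m!$. We also find the constant for every rational ratio $l/m$.
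2. **Model 4 Viterbi Alignment** is tractable on a subspace of $\lfloor m/2\rfloor!$ one-to-one alignments. It is hard on every subspace of at least $m^{(1/2+\epsilon)m}$ one-to-one alignments.
3. **Model 3 Relaxed Decoding** is tractable on a subspace of size $(\ln m)^{(1-o(1))m}$. It is hard on every subspace of size at least $m^{\epsilon m}$. Unless 3-SAT has subexponential circuits, it is already intractable at size $(\ln m)^{180m}$.

The nearest earlier question concerns the traveling salesman problem (TSP). There, (Deineko and Woeginger, 2000) asked whether a neighborhood of $\lfloor\alpha m\rfloor!$ tours, with $\alpha>1/2$, can be searched in polynomial time. Assuming $\mathbf{NP}\not\subseteq\mathbf P/\mathrm{poly}$, (Gutin and Yeo, 2003) excluded size $\Omega((m-k)!)$ for every fixed $k$. Our second result gives the exact exponent for the time-dependent TSP, in which the cost of a step may depend on its index.

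The nearest earlier method comes from mechanism design, where VC dimension arguments show that optimizing over a large range of allocations is hard (Buchfuhrer et al., 2010), (Daniely et al., 2015). We borrow their plan of locating a hard instance inside an arbitrary large set with the help of advice. They locate it on a shattered set of coordinates. We place it at random, using a distribution on the subspace chosen by an entropy maximization, and this gives the sharp thresholds.

Section 2 defines the problems and Section 3 contains the proofs. Section 4 discusses consequences and limitations, and Section 5 lists open questions.

## 2 Problem Definition

As in (Udupa and Maji, 2006), the tables are part of the input. Their entries are non-negative rationals and need not be normalized. The *score* of a solution is the quantity being maximized.

A *subspace* is a sequence $\mathcal A=(A_m)$, where $A_m$ is a set of alignments for French length $m$ and a prescribed English length $l=l(m)$. It does not depend on the tables. Every hypothesis on $|A_m|$ is understood to hold for all sufficiently large $m$.

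We call $\mathcal A$ *tractable* for a task if a polynomial time algorithm finds the best solution whose alignment is in $A_m$. Our lower bounds exclude much less demanding algorithms. A *weak solver* is a family of polynomial size circuits that, for some constant $C$, always returns a solution scoring at least $2^{-m^C}$ times the best score in $A_m$. Its answer may lie outside $A_m$. We call $\mathcal A$ *hard* if the existence of a weak solver implies $\mathbf{NP}\subseteq\mathbf P/\mathrm{poly}$.

Put $R=2^{m^C+1}$. Each of our reductions uses $\mathrm{poly}(m)$ time, random bits, and advice depending only on the input size. It either rejects, or produces tables and a positive target score such that:

- for a no-instance, every solution, inside or outside $A_m$, scores at most $1/R$ times the target;
- for a yes-instance, with probability $1-o(1)$, there is no rejection and some solution in $A_m$ reaches the target.

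A weak solver then decides the instance with one-sided error. Repeating the reduction and fixing the random bits gives circuits of size $\mathrm{poly}(m)$ (Adleman, 1978).

### 2.1 Viterbi Alignment

VITERBI-3 is Viterbi Alignment for Model 3 with $l=\lceil\sigma m\rceil$, where $\sigma>0$ is a fixed rational.

VITERBI-4 is Viterbi Alignment for Model 4 over one-to-one alignments, so $l=m$ and $\phi_1=\dots=\phi_m=1$. With $\pi=\mathbf a^{-1}$ and $\pi_0=0$, the score is a constant times

$$\prod_{i=1}^m\mathtt t(f_{\pi_i}|e_i)\ \mathtt d_1(\pi_i-\pi_{i-1}\,|\,e_{i-1},f_{\pi_i}).$$

Model 4 conditions $\mathtt d_1$ on word classes. We take the classes to be part of the input, so each word may have its own.

### 2.2 Decoding

R-DECODING-3 is Relaxed Decoding for Model 3 with $l=m$. The English vocabulary and a bigram language model are part of the input.

### 2.3 INDSET

Given a graph $G$ with a proper edge coloring by $\{1,2,3\}$ and an integer $b$, decide whether $G$ has an independent set of size $b$.

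Independent set is **NP**-Hard for maximum degree three (Garey et al., 1976). Inserting two vertices into an edge raises the independence number by exactly one (Poljak, 1974). After doing this to every edge, we obtain a proper 3-edge-coloring by coloring the edges at the old vertices first and the middle edges last. Hence INDSET is **NP**-Hard.

Given $G$, form $G'$ by inserting two vertices into each edge of color 1 and four into each other edge. Let $b'$ be $b$ plus half the number of inserted vertices. Then $(G',b')$ is equivalent to $(G,b)$. We order the vertices of $G'$ by listing the original vertices first, and then those inserted into edges of colors 1, 2 and 3, in that order.

### 2.4 3-SAT

Each clause contains three distinct variables. The *size* $N$ of a formula is the number of vertices plus edges in its variable–clause incidence graph. The non-uniform Exponential Time Hypothesis implies that 3-SAT has no circuits of size $2^{O(\sqrt N)}$.

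## 3 Main Results

We first develop two tools and then treat the three problems in turn. Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms. Throughout, $m$ is sufficiently large.

### 3.1 Stable Distributions

Let $X_1,\dots,X_r$ be functions on a finite set $A$, and let $\lambda=1/\ln^2m$. For a distribution $\mu$ on $A$, let $\mu_i$ be the law of $X_i$ and put

$$F(\mu)=H(\mu)-\lambda\sum_iH(\mu_i).$$

Call $\mu$ *stable* if $F(\nu)\le F(\mu)$ for every $\nu$ whose support is contained in that of $\mu$. In particular, a maximizer of $F$ is stable.

An *atom* is an event $\{X_i=s\}$, indexed by $(i,s)$, and its *mass* is $\mu_i(s)$. An event $E$ *blocks* this atom if $\mu(X_i=s\,|\,E)<\mu_i(s)/2$.

**Lemma 1** *If $\mu$ is stable and $\mu(E)>0$, the atoms blocked by $E$ have total mass at most $7\lambda^{-1}\ln(1/\mu(E))$. The same bound holds for the atoms of any functions $h_1(X_1),\dots,h_r(X_r)$.*

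**Proof:** The point $\mu$ is an interior maximum of $F$ on the simplex over its support. So $-\ln\mu(a)+\lambda\sum_i\ln\mu_i(X_i(a))$ is constant on the support. Averaging over $\mu$ shows that the constant is $F(\mu)$. Averaging over $\nu=\mu(\cdot|E)$ then gives

$$F(\mu)=F(\nu)+\mathrm{KL}(\nu\|\mu)-\lambda\sum_i\mathrm{KL}(\nu_i\|\mu_i).$$

By stability,

$$\lambda\sum_i\mathrm{KL}(\nu_i\|\mu_i)\le\mathrm{KL}(\nu\|\mu)=\ln(1/\mu(E)).\tag{1}$$

Now $\mathrm{KL}(\nu_i\|\mu_i)=\sum_s\mu_i(s)\psi(\nu_i(s)/\mu_i(s))$, where $\psi(u)=u\ln u-u+1$. This function is non-negative and exceeds $1/7$ for $u<1/2$, which proves the first claim. The second follows because applying $h_i$ cannot increase relative entropy. ■

Inequality (1) is a form of entropic independence (Anari et al., 2022). Obtaining it by an extremal choice is akin to the decomposition into dense sources in (Göös et al., 2016).

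We use the lemma as follows. We impose $T$ atoms one after another, each of mass at least $m^{-O(1)}$. A step *fails* if its atom is blocked by the intersection of the earlier ones. Up to the first failure, that intersection has probability at least $m^{-O(T)}$. The mass it blocks is therefore at most

$$B=O(T\ln^3m).\tag{2}$$

If no step fails, some member of $A$ satisfies all $T$ atoms. Below, the failure probability of a step always means the probability that it is the first to fail.

### 3.2 Random Labelings

The next lemma places $G'$ inside a set of triples so that the labels of any one independent set are unpredictable. The common root $z$ in its proof is an idea from dependent random choice (Fox and Sudakov, 2011). The first step is a standard regularization, as in (Alon et al., 2007).

**Lemma 2** *Fix $0<\epsilon<1$. Given $G$ and a set $\mathcal T\subseteq[m]^3$ with $|\mathcal T|\ge m^{2+\epsilon}$, one can efficiently sample labels $\tau(u)\in\mathcal T$ for the vertices of $G'$ with the following properties.*

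*(a) Labels of adjacent vertices agree in some coordinate.*

*(b) Let $\mathcal B\subseteq\mathcal T$ be determined by the labels of the earlier non-neighbors of $u$ and by independent randomness. If always $|\mathcal B|\le m^{-1+\epsilon/2}|\mathcal T|$, then $\Pr[\tau(u)\in\mathcal B]\le m^{-\epsilon/5}$.*

**Proof:** *Regularization.* For each of the six nonempty proper subsets $J$ of $\{1,2,3\}$, a *$J$-fiber* is a class of triples that agree on $J$. By pigeonhole, there are $\Lambda=O(\ln^6m)$, numbers $d_J$, and a set of at least $|\mathcal T|/\Lambda$ triples whose $J$-fibers in $\mathcal T$ have sizes in $[d_J,2d_J)$ for all $J$. At most $|\mathcal T|/d_J$ of the $J$-fibers meet this set.

From this set, repeatedly delete any $J$-fiber with fewer than $d_J/(12\Lambda)$ surviving members. At least $|\mathcal T|/(2\Lambda)$ triples survive. Let $p$ be uniform on them.

The nonzero values of each marginal $p_J$ are within a factor $24\Lambda$ of one another. So they equal $m^{-h_J+o(1)}$, where $h_J=H(p_J)/\ln m$. Define

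$$r_{cc'}(y,y')=\frac{p_{cc'}(y,y')}{p_c(y)p_{c'}(y')},\qquad I_{cc'}=h_c+h_{c'}-h_{cc'},\qquad \Gamma=h_1+h_2+h_3-h_{123}.$$

Then $r_{cc'}\le m^{I_{cc'}+o(1)}$ and $\Gamma\le1-\epsilon+o(1)$. Exchanging coordinates 2 and 3 if necessary, assume $I_{12}\le I_{13}$. Submodularity of entropy gives $h_{12}+h_{13}\ge h_1+h_{123}$, and hence

$$2I_{12}\le I_{12}+I_{13}\le\Gamma.\tag{3}$$

*Construction.* Draw $z$ from $p_2$. Given $z$, label the original vertices independently, choosing the triple $g$ with probability $p(g)r_{12}(g_1,z)$.

Consider an edge $vv'$ of color $c$. Let $(c_0,\dots,c_L)$ be $(1,2,1)$ if $c=1$, and $(c,1,2,1,c)$ otherwise. Take the Markov chain $y_0,\dots,y_L$ in which $(y_{k-1},y_k)$ has law $p_{c_{k-1}c_k}$, and let $W_c$ be the law of $(y_0,y_L)$. By construction, $(\tau(v)_c,\tau(v')_c)$ also has law $W_c$.

Sample this chain conditioned on $y_0=\tau(v)_c$ and $y_L=\tau(v')_c$. Label the $k$th inserted vertex with a triple $g^k$ drawn from $p$, conditioned on having $y_{k-1},y_k$ in coordinates $c_{k-1},c_k$. Use fresh randomness for each edge. Property (a) is immediate.

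Given $z$ and the original labels, a consistent sequence $g^1,\dots,g^L$ has probability

$$\xi\ \frac{\prod_{k=1}^Lp(g^k)}{\prod_{k=0}^Lp_{c_k}(y_k)},\qquad\text{where }\ \xi=\frac{p_c(y_0)p_c(y_L)}{W_c(y_0,y_L)}.\tag{4}$$

Note that $\mathbb E\,\xi\le1$.

*A density bound.* For each $u$, we find variables $Z,Z'$ that together determine the labels of its earlier non-neighbors and satisfy

$$\Pr[\tau(u)=g,\ Z'=z'\mid Z]\le\xi\,m^{\Gamma+o(1)}\,p(g)\,q(z'|Z).\tag{5}$$

Here $q(\cdot|Z)$ is a probability distribution, and $\xi$ is determined by $Z$ and $g$. The construction is symmetric in the two ends of an edge, so three cases suffice.

1. *$u$ is original.* Let $Z$ consist of $z$ and the other original labels. Let $Z'$ be trivial and put $\xi=1$. Then (5) follows from the bound on $r_{12}$.

2. *$u$ is the second of four inserted vertices.* Let $Z$ consist of $z$, all original labels, and the labels on all other edges. Let $Z'=g^4$. Summing (4) over the remaining coordinates of $g^1$ and $g^3$ gives
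$$\xi\ r_{c1}(y_0,y_1)\,r_{21}(y_2,y_3)\ p(g^2)\ \frac{p(g^4)}{p_c(y_4)}.$$
The last factor serves as $q$, and (3) gives (5).

3. *$u$ is the inserted vertex next to $v$.* Let $Z$ consist of $z$, the original labels other than $\tau(v)$, the coordinates of $\tau(v)$ with index less than $c$, and the inserted labels on all other edges of color at most $c$. The coloring is proper, so those edges depend on $\tau(v)$ only through the listed coordinates. Thus the law $q_0$ of $y_0$ given $Z$ is its law given $z$ and those coordinates.

   For $c=1,2$, the ratio $q_0/p_c$ is a value of $r_{12}$. For $c=3$, it is a value of $p/(p_{12}p_3)$. In each case it is at most $m^{\Gamma-I_{12}+o(1)}$. If $L=4$, take $Z'=(g^3,g^4)$. By (4), the left side of (5) equals
$$\xi\ \frac{q_0(y_0)}{p_c(y_0)}\ r_{c_1c_2}(y_1,y_2)\ p(g^1)\ \left[\frac{p(g^3)}{p_1(y_3)}\,\frac{p(g^4)}{p_c(y_4)}\right].$$
The bracket serves as $q$. If $L=2$, the bracket is absent and $Z'$ is trivial. Since $\{c_1,c_2\}=\{1,2\}$, we obtain (5).

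*Conclusion.* Fix the independent randomness in (b). We have $p(\mathcal B)\le2\Lambda m^{-1+\epsilon/2}$. Markov's inequality for $\xi$, together with (5), gives

$$\Pr[\tau(u)\in\mathcal B]\le m^{-\epsilon/4}+m^{\epsilon/4}\,m^{1-\epsilon+o(1)}\,m^{-1+\epsilon/2}\le m^{-\epsilon/5}.\qquad■$$

### 3.3 VITERBI-3

Define

$$M_k(x)=\sum_{r=k}^{k+2}\frac{x^r}{r!},\qquad M(x)=\max_{k\ge0}M_k(x),\qquad\theta=\theta(\sigma)=\min_{x>0}\frac{M(x)^\sigma}{x}.$$

The minimum exists because the ratio tends to infinity at both ends. In this subsection, $x$ is a minimizer and $M=M(x)\ge1$. For $\sigma=1$, the ratio is at least $1/x+1+x/2\ge1+\sqrt2$, with equality at $x=\sqrt2$. Thus $\theta(1)=1+\sqrt2$.

We first show that, above the threshold, many English positions can take either of two nested sets whose sizes differ by at least three. The last step of the proof is the random chain argument of (Lubell, 1966).

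**Lemma 3** *Suppose $|A_m|\ge(\theta+\epsilon)^mm!$. Then there are a distribution $\mu$ on $A_m$, stable for $S_1,\dots,S_l$, and integers $k\ge0$ and $k+3\le k'=O(1)$, such that $\Omega(m^{k'+1})$ tuples $(i;j_1,\dots,j_{k'})$ with distinct $j$'s satisfy*

$$\mu_i(\{j_1,\dots,j_k\})=\Omega(m^{-k})\quad\text{and}\quad\mu_i(\{j_1,\dots,j_{k'}\})=\Omega(m^{-k'}).$$

*The implied constants depend only on $\sigma$ and $\epsilon$.*

**Proof:** Choose $\gamma>0$ with $(M+\gamma)^\sigma<x(\theta+\epsilon)$. A *frame* consists of sets $U\subseteq[l]$ and $V\subseteq[m]$ and a distribution $\mu$ on $A_m$. We require the alignments in its support to satisfy $\mathbf a^{-1}(U)=V$ and to agree outside $V$. With $F$ defined from $S_1,\dots,S_l$, choose a frame maximizing

$$\Psi=F(\mu)+\ln\frac{x^{|V|}}{|V|!}-|U|\ln(M+\gamma).$$

A maximizer exists by compactness, and its distribution is stable.

*The frame is large.* We have $\sum_{V\subseteq[m]}|V|!\,x^{-|V|}\le m!\,x^{-m}\exp(x)$. So for some $V_0$, the set $A'=\{\mathbf a\in A_m:\mathbf a^{-1}([l])=V_0\}$ satisfies

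$$|A'|\,\frac{x^{|V_0|}}{|V_0|!}\ge\exp(-x)\,\big(x(\theta+\epsilon)\big)^m.$$

Under any distribution, $H(S_i)\le\ln(m+1)+\mathbb E[\phi_i]\ln m$, so the penalty term in $F$ is $o(m)$. The frame formed by $[l]$, $V_0$ and the uniform distribution on $A'$ therefore has $\Psi=\Omega(m)$.

In the maximizing frame, the support has at most $|U|^{|V|}$ members. Hence $(x|U|)^{|V|}/|V|!\ge\exp(\Omega(m))$. The left side is at most $\exp(x|U|)$, and also at most $(3xl/|V|)^{|V|}$. It follows that $|U|,|V|=\Omega(m)$.

*Each position in $U$ has many likely sets.* For $S\subseteq V$ put

$$w(S)=\frac{x^{|S|}}{|S|!}\binom{|V|}{|S|}^{-1}.$$

These weights sum to at most $\exp(x)$. Fix $i\in U$. Conditioning on $S_i=S$ gives a frame on $U\setminus\{i\}$ and $V\setminus S$. Conditioning does not increase any $H(S_{i'})$ on average. So the average value of these frames is at least

$$\Psi-H(S_i)-\mathbb E\ln w(S_i)+\ln(M+\gamma).$$

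By maximality of $\Psi$,

$$\sum_S\mu_i(S)\ln\frac{w(S)}{\mu_i(S)}\ge\ln(M+\gamma).\tag{6}$$

Let $\mathcal G_i=\{S:\mu_i(S)\ge\kappa w(S)\}$. Its complement has probability $\rho\le\kappa\exp(x)$. By the log-sum inequality, the left side of (6) is at most

$$(1-\rho)\ln\frac{w(\mathcal G_i)}{1-\rho}+\rho\ln\frac{\exp(x)}{\rho}.$$

A sufficiently small constant $\kappa>0$ thus ensures $w(\mathcal G_i)\ge M+3\gamma/4$. Choose $K$ with $\sum_{r>K}x^r/r!\le\gamma/4$, and let $\mathcal F_i$ consist of the members of $\mathcal G_i$ of size at most $K$. Then $w(\mathcal F_i)\ge M+\gamma/2$. Also, $\mu_i(S)=\Omega(m^{-|S|})$ for every $S\in\mathcal F_i$.

*Many likely sets are nested.* Order $V$ uniformly at random, and let $C_r$ be the set of its first $r$ elements. Then

$$w(\mathcal F_i)=\mathbb E\sum_{r:\,C_r\in\mathcal F_i}\frac{x^r}{r!}.$$

The sequence $x^r/r!$ is unimodal, so any three of its terms sum to at most $M$. The whole sequence sums to $\exp(x)$. Therefore, with probability at least $\gamma\exp(-x)/2$, four or more of the $C_r$ lie in $\mathcal F_i$. Two of them then have sizes $k$ and $k'$ with $k+3\le k'\le K$. Summing over $i\in U$ and taking the most frequent pair $(k,k')$ proves the lemma. ■

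**Lemma 4** *If $|A_m|\ge(\theta+\epsilon)^mm!$, then $\mathcal A$ is hard for* VITERBI-3.

**Proof:** Call the tuples of Lemma 3 *options*. An option has a small set $S^-=\{j_1,\dots,j_k\}$ and a large set $S^+=\{j_1,\dots,j_{k'}\}$. It *extends* the triple $(j_{k'-2},j_{k'-1},j_{k'})$.

Every triple has $O(m^{k'-2})$ extensions. So, for a small constant $c>0$, the set $\mathcal T$ of triples with at least $cm^{k'-2}$ extensions has size $\Omega(m^3)$. The list of options is the advice.

Take an instance of INDSET. Let $T$ be the number of vertices of $G'$, and choose $m\ge T^{30}$, polynomial in the input size. Label $G'$ by Lemma 2 with parameter $1/2$. Independently for each vertex $u$, choose a uniform extension of $\tau(u)$, with English position $i(u)$ and sets $S^\pm(u)$. Reject if two of the positions $i(u)$ coincide. This has probability $O(T^2/m)$.

Let all words be distinct. For $i=i(u)$, set

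$$\mathtt t(f_j|e_i)=\begin{cases}1&\text{if }j\in S^+(u)\\0&\text{otherwise,}\end{cases}\qquad\mathtt n(\phi|e_i)\,\phi!=\begin{cases}R&\text{if }\phi=k'\\1&\text{otherwise.}\end{cases}$$

For other positions set $\mathtt n(\phi|e_i)\phi!=1$. Set all remaining entries to 1. The target is $R^{b'}$.

A positive score is a power of $R$ whose exponent counts the vertices $u$ with $S_{i(u)}=S^+(u)$. The large sets of these vertices are disjoint, so the vertices are independent by Lemma 2(a). A no-instance therefore has no score above $R^{b'-1}$.

For a yes-instance, fix an independent set $Y$ of size $b'$. First impose the atoms $\{S_{i(u)}=S^+(u)\}$ for $u\in Y$, in the order of $G'$. Then impose $\{S_{i(u)}=S^-(u)\}$ for $u\notin Y$. An alignment satisfying all of them reaches the target. By (2), the blocked mass is at most $B\le m^{1/20}$.

Consider the step for $u\in Y$. At most $O(Bm^{k'})$ options have a blocked large atom. Let $\mathcal B$ consist of the triples in $\mathcal T$ for which such options form more than an $m^{-1/10}$ fraction of the extensions. Then

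$$|\mathcal B|=O(Bm^{2.1})\le m^{-3/4}|\mathcal T|.$$

The set $\mathcal B$ depends only on the options of earlier members of $Y$, and these are non-neighbors of $u$. By Lemma 2(b), the step fails with probability at most $2m^{-1/10}$.

Now consider $u\notin Y$, and condition on all labels and all other options. At most $O(Bm^k)$ small atoms of options are blocked. Each occurs in $O(m^{k'-3-k})$ extensions of $\tau(u)$. So this step fails with probability $O(B/m)$.

The total probability of rejection or failure is $o(1)$. ■

We now construct a subspace that meets this bound. Given integers $k_1,\dots,k_l\ge0$, the *window subspace* consists of the alignments with $k_i\le\phi_i\le k_i+2$ for all $i\ge1$. It can be searched with a matching gadget of the kind used for general factors (Cornuéjols, 1988).

**Lemma 5** *There is a window subspace of size at least $(\theta-o(1))^mm!$ that is tractable for* VITERBI-3.

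**Proof:** Write $g_i(\phi)=\mathtt n(\phi|e_i)\phi!$ and try each value of $\phi_0$. Build a graph with one vertex for each French position. Add $\phi_0$ null slots, each joined to every $j$ with weight $\mathtt t(f_j|e_0)$.

For each $i\ge1$, add $k_i+2$ slots and one spare vertex. Join each of these slots to every $j$ with weight $\mathtt t(f_j|e_i)\mathtt d(j|i,m,l)$. Then modify the last slot:

- multiply the weights of its French edges by $g_i(k_i+2)$;
- join it to the spare vertex with weight $g_i(k_i+1)$;
- join it to the preceding slot with weight $g_i(k_i)$.

The matchings that cover all non-spare vertices represent exactly the alignments of the subspace with this $\phi_0$. The product of the weights, times $\mathtt n_0(\phi_0)$, is the score. Delete edges of weight zero, take logarithms, and apply weighted matching (Edmonds, 1965). Polynomially many bits of precision separate distinct products of the input rationals.

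It remains to choose the windows. Give window $k$ the distribution $\Pr[\phi=r]=x^r/(r!M_k(x))$, whose mean is $xM_k'(x)/M_k(x)$. Since $x$ is a minimizer, the one-sided derivatives there show that two windows attaining $M$, possibly equal, have means at most and at least $1/\sigma$. Some fixed mixture of the two has mean $1/\sigma$.

Give $\lceil m^{2/3}\rceil$ positions window $0$ and fertility $0$. Divide the other $l'$ positions between the two windows in the proportions of the mixture, and draw their fertilities independently. The sum has mean $m-\Theta(m^{2/3})$ and variance $O(m)$. So with probability at least $1/2$, the remainder $\phi_0=m-\sum_{i\ge1}\phi_i$ lies between $0$ and $O(m^{2/3})$.

Each such fertility vector has probability $x^{m-\phi_0}/(M^{l'}\prod_{i\ge1}\phi_i!)$ and belongs to $m!/\prod_{i\ge0}\phi_i!$ alignments. Summing over these vectors gives at least $m!\,M^lx^{-m}\exp(-o(m))$ alignments. ■

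Lemmas 4 and 5 together give our first threshold.

**Theorem 1** VITERBI-3 *has a tractable subspace of size at least $(\theta(\sigma)-o(1))^mm!$. For each $\epsilon>0$, every subspace of size at least $(\theta(\sigma)+\epsilon)^mm!$ is hard. For sentences of equal length, $\theta=1+\sqrt2$.*

### 3.4 VITERBI-4

**Lemma 6** *If $A_m$ consists of at least $m^{(1/2+\epsilon)m}$ one-to-one alignments, then $\mathcal A$ is hard for* VITERBI-4.

**Proof:** Take $X_i=(\pi_i,\pi_{i+1})$ for $1\le i<m$, and let $\mu$ maximize $F$ on $A_m$. Comparison with the uniform distribution gives $H(\mu)\ge\ln|A_m|-o(m)$. The $X_i$ with odd index determine $\pi$, and those with even index determine it up to two choices. Hence

$$\sum_iH(X_i)\ge2H(\mu)-\ln2\ge(1+2\epsilon-o(1))\,m\ln m.$$

Identify the atoms with triples $(i,j,j')$. Their total mass is $m-1$. Atoms of mass above $m^{-1-\epsilon}$ contribute at most $(1+\epsilon)m\ln m$ to the entropy sum. Atoms of mass below $m^{-3}$ contribute at most $3\ln m$. The remaining atoms must therefore have total mass $\Omega(m)$.

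By pigeonhole, there is a set $\mathcal T$ of atoms with masses in $[\beta,2\beta]$ such that

$$m^{-3}\le\beta\le m^{-1-\epsilon}\quad\text{and}\quad\beta|\mathcal T|=\Omega(m/\ln m).$$

In particular, $|\mathcal T|\ge m^{2+\epsilon/2}$. This set is the advice.

Take an instance of INDSET for which $G'$ has $T$ vertices, and choose $m\ge T^{20/\epsilon}$, polynomial in the input size. Label $G'$ by Lemma 2 with parameter $\epsilon/2$. Let all words be distinct, and set

$$\mathtt d_1(j'-j\,|\,e_i,f_{j'})=\begin{cases}R&\text{if }(i,j,j')\text{ is a label}\\1&\text{otherwise.}\end{cases}$$

All other factors are 1, and the target is $R^{b'}$.

The score of $\pi$ is $R$ raised to the number of distinct labels it satisfies. Distinct triples satisfied by one permutation differ in every coordinate. Choosing one vertex for each satisfied label therefore gives an independent set, by Lemma 2(a). This settles no-instances.

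For a yes-instance, impose in order the labels of an independent set of size $b'$. At each step, let $\mathcal B$ contain the blocked members of $\mathcal T$ and the labels already imposed. By (2),

$$|\mathcal B|\le B/\beta+T=O(T\ln^4m/m)\,|\mathcal T|\le m^{-1+\epsilon/4}|\mathcal T|.$$

By Lemma 2(b), with probability at least $1-Tm^{-\epsilon/10}$ the labels are distinct and no step fails. Some member of $A_m$ then reaches the target. ■

The matching construction is the assignment neighborhood of Sarvanov and Doroshko; see (Deineko and Woeginger, 2000).

**Lemma 7** *The $\lfloor m/2\rfloor!$ permutations with $\pi_i=i$ for all odd $i$ form a tractable subspace for* VITERBI-4.

**Proof:** Each factor of the score involves at most one $\pi_i$ with $i\ge2$ even. Maximizing the score is thus a bipartite assignment problem. ■

**Theorem 2** VITERBI-4 *has a tractable subspace of size $m^{(1/2-o(1))m}$. For each $\epsilon>0$, every subspace of at least $m^{(1/2+\epsilon)m}$ one-to-one alignments is hard.*

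### 3.5 R-DECODING-3

A bigram language model can make a whole interval of English positions share one state. We will use intervals as the vertices of a graph and draw a formula inside that graph. The graph lemma we need follows from a standard expander argument, as in (Shapira and Sudakov, 2015). We include the proof to obtain polynomial dependence on $N$.

**Lemma 8** *There is an absolute constant $C_1$ with the following property. Every graph on at most $2m$ vertices with average degree at least $\delta=C_1N\ln^3m$ has a subgraph in which, for any formula of size $N$, one can efficiently find a subdivision of the incidence graph with $O(N\ln^2m)$ vertices and edges.*

**Proof:** Let $\eta=1/\ln(2m)$. Choose a subgraph maximizing the ratio $\Delta$ of its number of edges to $h^{1+\eta}$, where $h$ is its number of vertices. Then $\Delta\ge\delta/6$. Comparing with the deletion of one vertex shows that its minimum degree is at least $\Delta$.

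Let $Y$ be a nonempty set of at most $h/2$ vertices, and let $Y^+$ be $Y$ together with its neighbors. Every edge lies inside $Y^+$ or avoids $Y$. So

$$h^{1+\eta}\le|Y^+|^{1+\eta}+(h-|Y|)h^\eta,$$

which gives $|Y^+|\ge|Y|(h/|Y^+|)^\eta$. Treating the cases $|Y^+|\le3h/4$ and $|Y^+|>3h/4$ separately, we get $|Y^+|\ge(1+\eta/4)|Y|$.

Choose the branch vertices arbitrarily and add the required paths one at a time. Suppose at most $\eta\Delta/16$ vertices have been used so far. Each endpoint of the next path then has at least $\Delta/2$ unused neighbors. A breadth-first search from these through unused vertices grows by a factor $1+\eta/8$ per step, until it exceeds $h/2$ vertices. The two searches therefore meet within $O(\ln^2m)$ steps.

Altogether $O(N\ln^2m)$ vertices are used. This is at most $\eta\Delta/16$ when $C_1$ is large. ■

**Lemma 9** *Let $D=(N\ln m)^{60}$. If $|A_m|\ge D^m$, then formulas of size $N$ reduce to* R-DECODING-3 *on $A_m$, in the sense of Section 2.*

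**Proof:** Take $X_j=a_j$ and let $\mu$ maximize $F$ on $A_m$. Then $\sum_jH(a_j)\ge H(\mu)\ge m\ln D-o(m)$.

Put $y_j(i)=\mu(a_j=i)$ if $i\ge1$ and this probability is at most $D^{-1/2}$, and put $y_j(i)=0$ otherwise. Extend $y_j$ additively to sets. At most $\sqrt D+1$ values of $a_j$ are discarded, so

$$H(a_j)\le\ln2+\ln(\sqrt D+1)+y_j([m])\ln m.$$

It follows that $\sum_jy_j([m])\ge m/\ln m$.

*Choosing the intervals.* Let $m'$ be the power of two in $[m,2m)$. For each power of two $s\le m'$, cut $[m']$ into intervals of length $s$. For two such intervals, possibly equal, put

$$\omega(I,J)=\sum_jy_j(I)y_j(J).$$

Call $(I,J)$ *thick* if $\omega(I,J)\ge Q$, where $Q=N^2\ln^8m$. By Cauchy–Schwarz, $\omega([m'],[m'])\ge m/\ln^2m$. Since $D\le m+1$, this top pair is thick.

We claim that, at some scale $s$, the graph of thick pairs of distinct intervals has a subgraph of average degree at least $\delta$. Suppose not. Each of these graphs then has an orientation with out-degrees below $\delta$. So every ordered thick pair can be charged to one of its two intervals, with at most $2\delta+1$ charges per interval.

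Let $s_0$ be a power of two within a factor two of $D^{1/4}$. At this scale, $\omega(I,J)\le s_0D^{-1/2}\sum_jy_j(I)$. The thick pairs at scale $s_0$ thus have total weight at most $(2\delta+1)ms_0D^{-1/2}$.

Every point of $[m']^2$ not covered by them lies in a non-thick pair whose parent, at some scale $s\ge2s_0$, is thick. Over all these scales there are at most $(2\delta+1)m'/s_0$ thick parents. The non-thick children of each have total weight below $4Q$. Therefore

$$\frac m{\ln^2m}\le(2\delta+1)\left(\frac{ms_0}{\sqrt D}+\frac{4Qm'}{s_0}\right)=O\!\left(\frac{mN^3\ln^{11}m}{D^{1/4}}\right).$$

This contradicts the choice of $D$ and proves the claim. Fix such a scale, and include the subgraph given by Lemma 8 in the advice.

*The reduction.* Find a subdivision of the incidence graph with $T=O(N\ln^2m)$ edges. Its vertices are disjoint intervals, each of which meets $[m]$.

For each edge $IJ$, independently draw a French position $j$ using the probabilities $y_j(I)y_j(J)/\omega(I,J)$. To store these as advice, round them down to multiples of $1/(2m)$ and renormalize. This at most doubles each probability, so for either endpoint $I$,

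$$\Pr[j\text{ is drawn}]\le2\mu(a_j\in I)/Q.\tag{7}$$

Reject if two edges draw the same position. This has probability $O(T^2/Q)=o(1)$.

Give each vertex of the subdivision a set of *states*.

- A variable vertex has the states true and false. A state *accepts* the first edges of the paths to the clauses that it satisfies.
- Any other vertex has one state for each incident edge. That state refuses this edge and accepts the other incident edges.

Unused intervals get one dummy state. The English words are pairs consisting of a position and a state of its interval. A bigram has weight 1 if its positions are consecutive and its states agree whenever the positions share an interval. Sentences may start only with a word for position 1, with weight 1. All other language model weights are 0. Thus the sentences of positive weight correspond exactly to choices of one state per interval.

Let the French words be distinct. If $j$ was drawn for an edge, set $\mathtt t(f_j|e)=1$ when $e$ belongs to an endpoint of that edge and its state accepts the edge. Set $\mathtt t(f_j|e)=0$ for every other $e$, including the null word. Set $\mathtt n(\phi|e)\phi!$ and all remaining entries to 1. Every score is now 0 or 1, and the target is 1.

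If some solution scores 1, every edge is accepted by an endpoint. Each clause refuses one edge. The next vertex on that path must accept this edge, and so refuses the following one. Continuing along the path, we reach a variable whose state satisfies the clause. Hence the formula is satisfiable.

Conversely, a satisfying assignment yields states under which every edge has an accepting endpoint $I$. Fix these endpoints and impose the atoms $\{a_j\in I\}$ edge by edge. They are atoms of functions of the $a_j$, so (2) applies. By (7), the chance that the next atom is blocked or has mass below $m^{-2}$ is $O(B/Q+1/m)$. Since $TB=O(N^2\ln^7m)$, the sum of these chances is $o(1)$. So with probability $1-o(1)$, some member of $A_m$ scores 1. ■

The matching construction uses the subset recursion of (Held and Karp, 1962).

**Lemma 10** R-DECODING-3 *has a tractable subspace of size at least $(\ln m)^{(1-o(1))m}$.*

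**Proof:** Cut $[m]$ into consecutive blocks of length $s=\lfloor\log_2m\rfloor$, the last possibly shorter. Take the alignments that map each block into itself. There are at least $s^{m-s}$ of them.

Scan the English positions from left to right. Record the last English word and the subset of the current French block already aligned, and require this subset to be full at the end of the block. Each step chooses the next word and its set $S_i$, which determines its factors in the score. For a vocabulary of size $v$, there are $O(mv^23^s)$ transitions. ■

Apply Lemma 9 first with $m$ a large power of $N$, and then with $m=\lceil\exp(\sqrt N)\rceil$, for which $D\le(\ln m)^{180}$. Together with Lemma 10, this gives the last threshold.

**Theorem 3** R-DECODING-3 *has a tractable subspace of size at least $(\ln m)^{(1-o(1))m}$. For each $\epsilon>0$, every subspace of size at least $m^{\epsilon m}$ is hard. If a subspace of size at least $(\ln m)^{180m}$ has a weak solver, then* 3-SAT *has circuits of size $2^{O(\sqrt N)}$.*

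## 4 Discussion

The three thresholds reflect how much of an alignment each score can inspect jointly. In Model 3, links interact only through fertilities, and hardness begins once many positions can gain three French words together. Model 4 inspects two consecutive links, and hardness begins once these carry more entropy than one free link. A language model can carry a state across a long interval, so even polylogarithmically many choices per word suffice for hardness. In particular, a subspace meant for both alignment and decoding must be far smaller than one meant for alignment alone.

The results also bear on the restricted probability $\sum_{\mathbf a\in A_m}P(\mathbf f,\mathbf a|\mathbf e)$. Taking $R>4^{m^C}(l+1)^m$ in Lemmas 4 and 6 shows that, above their thresholds, this sum cannot be approximated within $2^{m^C}$ unless $\mathbf{NP}\subseteq\mathbf P/\mathrm{poly}$. On the block subspace of Lemma 10, the same recursion computes the Model 3 sum exactly.

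Our bounds concern the worst case over the tables, with the subspace fixed beforehand. They cover a neighborhood of a seed alignment whenever the search must work for every seed and every table. They do not cover pruning rules that choose the subspace by reading the tables. Nor do they limit how well a small subspace may work on natural language.

## 5 Conclusions

We have determined how far the subspace approach of Udupa and Maji can go for three search problems. In each case, a simple matching or dynamic programming construction is optimal, to the precision stated, among all subspaces and all polynomial time algorithms.

Three questions remain. Theorem 2 covers only one-to-one alignments, and we do not know the thresholds for general Model 4 alignments or for Model 5. Its proof needs costs that depend on the English position, so it does not settle the question of Deineko and Woeginger for the ordinary TSP. Finally, for exact summation in Model 3, we can only place the threshold between $2^{\Omega(m\log\log m)}$ and the bound of Theorem 1.
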